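# Identifiability and quantile regression for max–min censored data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In right censored and twice censored data, independent lifetimes are combined by maxima and minima, and one observes the result together with the label of the lifetime at which it is attained. We ask which schemes of this kind determine the lifetime distributions. For block diagrams, that is, compositions of networks and $k$-out-of-$m$ gates, distributions with a common support are identifiable if and only if the diagram is series-parallel. Every other diagram has two models with smooth positive densities which generate exactly the same data, although the two distributions of one variable are at Kolmogorov distance arbitrarily close to one. An arbitrary coherent system is identifiable together with its subsystems if and only if it is series-parallel. If the censoring distributions are unrestricted, the two twice censoring models of Patilea and Rolin and their special cases are the only schemes which identify the variable of interest. For all series-parallel schemes, a recursive product-limit estimate gives consistent non-crossing conditional quantile curves.

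AMS Subject Classification: 62N01, 62N05, 62G08

Keywords and Phrases: twice censored data, identifiability, coherent system, cause of failure, series-parallel network, quantile regression

## 1 Introduction

Nonparametric methods for censored data rest on inversion formulas, which express the distribution of interest through the distribution of the observations. For right censoring one observes the minimum of independent variables and its label, and this determines the marginal distributions [see Berman (1963)]. Inserting local empirical distributions into the formula leads to the estimator of Beran (1981) and to conditional quantile estimates [see Dabrowska (1987)]. Patilea and Rolin (2006) found inversion formulas for the twice censoring schemes
$$Y=\max(\min(T,R),L)\qquad\text{and}\qquad Y=\min(\max(T,L),R). \tag{1.1}$$
Volgushev and Dette (2013) developed nonparametric quantile regression for the first of them.

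The schemes (1.1) describe systems of three components for which the time and the cause of failure are recorded. The same kind of data arises for any coherent system. The formulas extend to systems assembled by series and parallel connections [see Polpo, Sinha and Pereira (2013)]. For other systems, identifiability has mainly been studied for autopsy data, where the set of all failed components is recorded [see Meilijson (1981), Nowik (1990) and Antoine, Doss and Hollander (1993)]. Autopsy data identify, for example, a 2-out-of-3 system, and estimates can be found in Komarova (2013) and Cherapanamjeri et al. (2022). In the double censoring model of Turnbull (1974), too, one is told on which side of the observation the lifetime lies.

We are not aware of a result which says for which systems the time and the cause of failure suffice. Counting suggests that they always should, because $m$ sub-distribution functions are observed and $m$ distribution functions are unknown.

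The present paper shows that this is false and locates the boundary. A block diagram is identifiable exactly when it is series-parallel (Theorem 3.1). The same holds for arbitrary coherent systems if variables are allowed to be absent (Theorem 3.2). If the censoring distributions are unrestricted, only the schemes (1.1) remain (Theorem 3.4). The sufficiency parts are essentially contained in the work cited above, and the new results are the converses.

Section 2 introduces the model and an estimate, Section 3 states the results, and Section 4 gives counterexamples in closed form. The proofs are in Appendix A, and two auxiliary results are in Appendix B.

## 2 Model and estimates

### 2.1 Max–min censoring

Let $T_1,\dots,T_m$ take values in $[0,\infty]$ and be independent conditionally on a covariate $X$. We fix a value $x_0$ of the covariate and suppress it in the notation. Thus $F_j(t)=P(T_j\le t\mid X=x_0)$ and $F=(F_1,\dots,F_m)$. Throughout, the conditional distributions have no atoms in $(0,\infty)$.

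A *system* is given by a family $\mathcal C$ of nonempty sets with union $\{1,\dots,m\}$, none of which contains another. Its lifetime is
$$Y=\min_{C\in\mathcal C}\max_{j\in C}T_j .$$
The members of $\mathcal C$ are the *minimal cut sets*, and their supersets are the *cut sets*. A *path set* is a set which meets every cut set [see Barlow and Proschan (1975)]. The time reversal $T_j\mapsto1/T_j$ exchanges maxima with minima and cut sets with path sets.

If $0<Y<\infty$, there is almost surely a unique index $\delta$ with $T_\delta=Y$. Otherwise we put $\delta=0$. The data are independent copies $(Y_i,\delta_i,X_i)$, $i=1,\dots,n$.

Let $\varphi(x)$ be the probability of obtaining a cut set when each $j$ is selected independently with probability $x_j$. This polynomial is affine in each variable. Its partial derivatives are
$$\varphi_j(x)=\sum_{D}\ \prod_{i\in D}x_i\prod_{i\notin D\cup\{j\}}(1-x_i), \tag{2.1}$$
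where the sum extends over all $D$ such that $D\cup\{j\}$ is a cut set and $D$ is not. In particular, $\varphi_j>0$ on $(0,1)^m$. The distribution function $H$ of $Y$ and the functions $H_j(t)=P(Y\le t,\delta=j)$ satisfy
$$H(t)=\varphi(F(t)),\qquad H_j(dt)=\varphi_j(F(t))\,F_j(dt),\qquad 0<t<\infty . \tag{2.2}$$

We use the following terms.

* A *subsystem* is obtained by setting some variables identically equal to $0$ or $\infty$ and discarding those on which $Y$ no longer depends. At least one variable must remain.
* A system is *series-parallel* if $Y$ can be written with maxima and minima in such a way that each variable occurs once.
* A *voting gate* returns the $k$th smallest of its inputs.
* A *network gate* is an undirected multigraph with two terminals, in which every edge lies on a path between the terminals. Its inputs are the lifetimes of the edges, and it returns the time at which the terminals become disconnected.
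* A *block diagram* is a formula built from voting and network gates in which each variable occurs once.

### 2.2 A product-limit estimate for series-parallel systems

The formula of a series-parallel system is a tree. We identify a node $v$ with the set of variables below it, write $F_v$ for the distribution function of the corresponding subexpression, and put $H_v=\sum_{j\in v}H_j$.

Assume that every $F_j$ increases strictly from $0$ to $1$ on $(0,\infty)$. Then $H_v(dt)=K_v(t)F_v(dt)$ with a positive continuous function $K_v$. At the root we have $F_v=H$ and $K_v=1$. If $v$ is a minimum and $u$ is a child of $v$, independence gives
$$1-F_u(t)=\exp\Big(-\int_0^t\frac{dH_u}{K_v(1-F_v)}\Big),\qquad K_u=K_v\,\frac{1-F_v}{1-F_u}. \tag{2.3}$$
If $v$ is a maximum, then
$$F_u(t)=\exp\Big(-\int_t^\infty\frac{dH_u}{K_vF_v}\Big),\qquad K_u=K_v\,\frac{F_v}{F_u}. \tag{2.4}$$

Let $W_i(x_0)\ge0$ be local weights with sum one, and put $H_{v,n}(t)=\sum_iW_i(x_0)I\{Y_i\le t,\delta_i\in v\}$. At the root let $F_{v,n}=H_{v,n}$. For a child $u$ of a minimum or a maximum $v$ define, respectively,
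$$1-F_{u,n}(t)=\prod_{Y_i\le t,\ \delta_i\in u}\Big(1-\frac{\Delta F_{v,n}(Y_i)}{1-F_{v,n}(Y_i-)}\Big),\qquad
F_{u,n}(t)=\prod_{Y_i>t,\ \delta_i\in u}\Big(1-\frac{\Delta F_{v,n}(Y_i)}{F_{v,n}(Y_i)}\Big), \tag{2.5}$$
with $0/0=0$. All factors lie in $[0,1]$. Hence $F_{j,n}$ is nondecreasing, and the quantile estimates $\hat q_j(p)=\inf\{t\ge 0:F_{j,n}(t)\ge p\}$ do not cross.

**Remark 2.1** For right censoring, (2.5) is the Beran estimator. For the first scheme in (1.1), it is the estimate of Volgushev and Dette (2013) with nonnegative weights.

## 3 Main results

We collect the conditions first.

**(D1)** Every $F_j$ is strictly increasing on $[0,\infty)$, with $F_j(0)=0$ and $F_j(\infty-)=1$.

**(D2)** Condition (D1) holds, and every $F_j$ has a positive, infinitely differentiable density on $(0,\infty)$.

**(D3)** We have $0<T_m<\infty$ almost surely, and $\varphi_m(F(t))>0$ for $F_m$-almost every $t$.

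**(W)** For every $j$, $\sup_t|H_{j,n}(t)-H_j(t)|\to0$ in probability.

### 3.1 Identifiability under a common support

A system is called *identifiable* if the law of $(Y,\delta)$ determines $F$ among all vectors satisfying (D1). Under this condition every variable is observed uncensored with positive probability in every time interval.

**Theorem 3.1** *A block diagram is identifiable if and only if it is series-parallel. If it is not series-parallel, then for every $\eta>0$ there are vectors $F$ and $G$ which satisfy (D2), generate the same law of $(Y,\delta)$, and fulfil*
$$F_j(t)<\eta,\qquad G_j(t)>1-\eta$$
*for some $j$ and $t$.*

In the second case all quantiles of $T_j$ of orders between $\eta$ and $1-\eta$ lie above $t$ in one model and below $t$ in the other. No amount of data distinguishes the two.

The next result concerns arbitrary systems.

**Theorem 3.2** *For any system the following statements are equivalent.*

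1. *It is series-parallel.*
2. *It is identifiable, and so are all its subsystems.*
3. *Up to relabelling, neither the system nor any subsystem has one of the following families of minimal cut sets:*

$$\begin{aligned}
\mathcal J_s&:\ \{0,1\},\dots,\{0,s\},\{1,\dots,s\}\qquad(s\ge2),\\
\mathcal N&:\ \{1,2\},\{2,3\},\{3,4\},\\
\mathcal B&:\ \{1,2\},\{3,4\},\{1,4,5\},\{2,3,5\}.
\end{aligned}$$

Here $\mathcal J_2$ is the median of three variables, and $\mathcal B$ is the Wheatstone bridge.

**Remark 3.3** Theorem 3.1 does not follow from Theorem 3.2. Under (D1) no variable is absent, and even a variable which is rarely the cause of failure imposes an exact constraint on the others. Meeting these constraints is the main work in the proof of Theorem 3.1. For systems which are not block diagrams, we do not know whether the subsystems can be omitted from statement 2. A test case has the minimal cut sets $\{1,2\},\{3,4\},\{2,3,5\}$.

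### 3.2 A characterization of twice censoring

In survival analysis only one variable, say $T=T_m$, is of interest, and one prefers to assume nothing about the others. In particular, they may have mass at $0$ and at $\infty$, that is, outside the period of observation. Condition (D3) only requires that $T$ has a chance of being uncensored wherever it falls.

**Theorem 3.4** *The law of $(Y,\delta)$ determines $F_m$ among all vectors satisfying (D3) if and only if $Y$ has one of the two forms (1.1), where $L$ and $R$ are the lifetimes of systems on disjoint subsets of $\{1,\dots,m-1\}$. The cases $L\equiv0$ and $R\equiv\infty$ are included. For all other systems, identification fails even among vectors with $\inf_t\varphi_m(F(t))>0$.*

**Remark 3.5** The values $0$ and $\infty$ matter here. If they are excluded, $F_m$ is also identified in the scheme $\min(\max(\min(T,R),L),R')$. Indeed, removing the right censoring by $R'$ recovers the twice censored law up to the right endpoint of the support of $T$, and the inversion can be started from that point.

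### 3.3 Consistency of the conditional quantile estimates

**Theorem 3.6** *If the system is series-parallel and (D1) and (W) hold, then $\sup_{t\ge0}|F_{j,n}(t)-F_j(t)|\to0$ in probability for every $j$. Moreover, $\hat q_j\to F_j^{-1}$ in probability, uniformly on compact subsets of $(0,1)$.*

No integrability condition on the tails is needed. Condition (W) holds for Nadaraya–Watson weights under the usual continuity and bandwidth assumptions.

## 4 Examples in closed form

We write $S_j=1-F_j$ and $o_j=F_j/S_j$. If $o_j(t)$ is proportional to $t$, the density is $f_j=F_jS_j/t$. All models in this section satisfy (D2).

**Example 4.1 (voting gates).** Let $Y$ be the $k$th smallest of $m$ variables, where $1<k<m$. Take the log-logistic distributions
$$o_1=t/\lambda,\qquad o_2=\lambda t,\qquad o_3=\dots=o_m=\frac{k-1}{m-k}\,t^2 .$$
Let $b_l(t)$ be the probability that exactly $l$ of $T_3,\dots,T_m$ are at most $t$. Then $b_{k-1}/b_{k-2}=t^2=o_1o_2$, that is, $b_{k-1}S_1S_2=b_{k-2}F_1F_2$. Consequently
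$$tH_1'=F_1S_1(S_2b_{k-1}+F_2b_{k-2})=b_{k-1}S_1S_2=tH_2' .$$
The other $H_j$ are symmetric in $F_1$ and $F_2$. Exchanging $F_1$ and $F_2$ therefore leaves the law of $(Y,\delta)$ unchanged. On the other hand, $F_1(1)=1/(1+\lambda)$ and $F_2(1)=\lambda/(1+\lambda)$, with $\lambda>0$ arbitrary.

For $k=m-1$ this concerns second-price auctions with at least three bidders. The price and the identity of the winner determine the bid distributions [see Athey and Haile (2002)]. The price and the identity of the bidder who set it do not.

**Example 4.2 (the systems $\mathcal J_s$).** With products taken over $1\le i\le s$, we have $H=F_0(1-\prod S_i)+S_0\prod F_i$. Take $o_i=\lambda_it$ and $o_0=\prod o_i$, so that $F_0\prod S_i=S_0\prod F_i$. For $1\le j\le s$ we obtain
$$tH_j'=F_j\,F_0\prod S_i+S_j\,S_0\prod F_i=F_0\prod S_i .$$
Hence all permutations of $\lambda_1,\dots,\lambda_s$ give the same law.

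**Example 4.3 (the system $\mathcal N$).** Take $F_2=F_3=u$ and $F_1=F_4=\theta(u)$, where $u=u(t)$. Then
$$dH_1=dH_4=u(1-u)\theta'\,du,\qquad dH_2=dH_3=\{u(1-\theta)+(1-u)\theta\}\,du .$$
Put $I(u)=\frac12\int_0^u\{v(1-v)\}^{-1/4}dv$ and, for $0<c<I(1)$,
$$\theta(u)=u+\{u(1-u)\}^{1/4}\{c-I(u)\}.$$
Differentiation shows that $4u(1-u)\theta'=u(1-\theta)+(1-u)\theta$. In particular, $\theta'>0$ whenever $\theta\in[0,1]$. Since $\theta>0$ near $0$ and $\theta<1$ near $1$, the function $\theta$ increases from $0$ to $1$.

Define $u(t)$ by $u^2+2u(1-u)\theta(u)=1-e^{-t}$. Then $Y$ is standard exponential, and $\delta$ is independent of $Y$ with probabilities $(0.1,0.4,0.4,0.1)$. Different values of $c$ give different vectors $F$, so a continuum of models generates this law.

## Appendix A: Proofs

Let $x(\tau)$ be a coordinatewise nondecreasing, locally Lipschitz curve in $(0,1)^m$. A curve $y$ is called a *companion* of $x$ if
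$$\varphi_j(y)\,dy_j=\varphi_j(x)\,dx_j,\qquad j=1,\dots,m. \tag{A.1}$$
Then $\varphi(y)-\varphi(x)$ is constant. If both curves increase from $(0,\dots,0)$ to $(1,\dots,1)$ as $\tau$ runs through $\mathbb R$, then by (2.2) the vectors $F(t)=x(\log t)$ and $G(t)=y(\log t)$ generate the same law.

A *move* is a piece of curve on which only one coordinate $x_j$ changes, linearly. Since $\varphi_j$ does not depend on $x_j$, a companion is obtained by changing only $y_j$, with
$$\Delta y_j=\Delta x_j\,\varphi_j(x)/\varphi_j(y). \tag{A.2}$$
This requires only $\varphi_j(y)>0$, and we allow companions to leave the unit cube.

**Proof of Theorem 3.1.** For a series-parallel system, (2.3) and (2.4) determine all $F_v$ and $K_v$ successively, starting from the root.

The converse is proved in five steps. The first four treat a single network which is not a series-parallel graph. The idea is to let most edges fail very early or very late, so that a bridge remains. Lemma B.2 supplies one free parameter for each of these edges, and these parameters turn an ambiguity of the bridge into an exact ambiguity of the network.

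*Step 1: early and late edges.* Call the terminals $a$ and $d$. As every edge lies on a path between them, the graph has no cut vertex after an edge $ad$ is added.

By the theorem of Duffin (1965) [see also Milchtaich (2006)], a network which is not series-parallel contains a subdivided Wheatstone bridge, joined to the terminals by disjoint and possibly trivial paths. Denote this subgraph by $\Gamma_0$ and the two inner branch vertices by $b$ and $c$. Choose one edge on each of the five branches. Deleting these edges from $\Gamma_0$ leaves four trees. By adding pendant edges, extend them to a spanning forest of the network with vertex classes $V_a,V_b,V_c,V_d$. Label the chosen edges so that $1,2,3,4,5$ join the classes $ab,ac,bd,cd,bc$, respectively.

Call the edges of the forest *late*, and call all remaining edges other than $1,\dots,5$ *early*. If $x_j=1$ on the early edges and $x_j=0$ on the late edges, $\varphi$ reduces to the polynomial of $\mathcal B$.

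*Step 2: the assumptions of Lemma B.2.* We use two vertex orderings of the kind introduced by Lempel, Even and Cederbaum (1967).

(i) *The lemma applies with $E$ consisting of $2$, $3$ and the early edges.* Let $P_1,P_2,P_3$ be the paths from $a$ to $d$ in $\Gamma_0$ through $\{1,5,4\}$, $\{1,3\}$ and $\{2,4\}$, and put $e_2=3$, $e_3=2$. Order the vertices of $\Gamma_0$ so that these paths are increasing.

Suppose that increasing paths $P_1,\dots,P_{k-1}$ have been found and that their union $\Gamma$ is not the whole network. The *root* of a vertex is the first vertex of $\Gamma$ on its forest path to $\Gamma_0$. The construction ensures that the rest of this forest path lies in $\Gamma$.

Some edge $e_k$ outside $\Gamma$ has ends with different roots. This is clear if $\Gamma$ contains all vertices. Otherwise it holds because no root is a cut vertex. The edge $e_k$ is early, and together with the forest paths to the two roots it forms a path which meets $\Gamma$ only in its ends. Insert its inner vertices, in their order, directly after the smaller root. Extend it within $\Gamma$ to an increasing path $P_k$ from $a$ to $d$.

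Each step adds exactly one early edge, and finally all edges are covered. Every proper initial segment of the final order is connected, and so is its complement. The edges leaving the segment therefore form a minimal cut set. It meets each $P_k$ once, and every edge lies in such a set.

(ii) *The lemma applies to the time reversed system with $E'$ consisting of $1$, $2$ and the late edges.* Consider ordered partitions of the vertices into subtrees of the forest with two properties:

* The first class contains $a$, and every other class has a neighbour in an earlier class.
* The last class contains $d$, and every other class has a neighbour in a later class.

We start with $(V_a,V_b,V_c,V_d)$. Let $C_1,C_2,C_3$ be the sets of edges leaving the first three, the first two, and the first one of its classes. Put $e_2'=2$ and $e_3'=1$.

Let $V$ be a class with at least two vertices. Let $V^-$ consist of those vertices of $V$ which equal $a$ or have a neighbour in an earlier class, and define $V^+$ symmetrically. Both sets are nonempty. Their union is not a single vertex, since this would be a cut vertex. Choose distinct vertices $u\in V^-$ and $u'\in V^+$. Split $V$ at a forest edge $e_k'$ between them, placing the part containing $u$ first.

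Both properties are preserved. The edges across the new boundary form a cut set $C_k$ which contains $e_k'$, and no previous $C_l$ contains $e_k'$. We continue until all classes are single vertices. The $C_k$ then cover all edges, and each edge lies on an increasing path from $a$ to $d$, which meets every $C_k$ once.

*Step 3: joining the two ends.* Fix $\gamma<\min(\eta,1/2)$ with $\gamma>0$, and put
$$(x_1^*,\dots,x_4^*)=(\gamma,1-\gamma,1-\gamma,\gamma),\qquad (y_1^*,\dots,y_4^*)=(1-\gamma,\gamma,\gamma,1-\gamma).$$
Let $x_j^*=y_j^*=1$ on the early edges and $x_j^*=y_j^*=0$ on the late edges. Let $w$ and $w'$ be the weights of Lemma B.2 in cases (i) and (ii). For small $\varepsilon$, the curve $x$ consists of five parts.

1. The curve of Lemma B.2 in case (i). It ends with $x_j=1-\varepsilon^{w_j'}$ on the early edges, with $x_2^*,x_3^*$ on the edges $2,3$, and with $x_j=\varepsilon^{w_j}$ otherwise.
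2. A move of $x_4$ to $x_4^*$, followed by a move of $x_1$ to $x_1^*$.
3. A move of $x_5$ to $1-\varepsilon^{w_5'}$.
4. A move of $x_4$ to $1-\varepsilon^{w_4'}$, followed by a move of $x_3$ to $1-\varepsilon^{w_3'}$.
5. The curve of Lemma B.2 in case (ii), applied to $1-x$ and run backwards. It leads from the point just reached to $(1,\dots,1)$.

The lemma gives a companion on part 1, with a parameter $v\in\mathbb R^E$ near $y_E^*$. We continue it through part 2 by (A.2). It also gives a companion on part 5, with a parameter which we write as $1-v'$, where $v'\in\mathbb R^{E'}$ is near $y^*_{E'}$. We continue this one backwards through parts 4 and 3. Both satisfy $\varphi(y)=\varphi(x)$.

Let $\Psi_\varepsilon(v,v')$ be their difference at the beginning of part 3, with coordinate $5$ omitted. Since $|E|+|E'|=m-1$, this is a continuous map from a ball in $\mathbb R^{m-1}$ to $\mathbb R^{m-1}$.

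At the centre of the ball, the derivatives $\varphi_j$ which occur in parts 2–4 have positive limits as $\varepsilon\to0$. On a sufficiently small ball, $\Psi_\varepsilon$ therefore converges uniformly to a smooth map $\Psi_0$. Its early coordinates are $v_j-1$, and its late coordinates are $-v_j'$. Where these vanish, the system is the bridge, for which
$$\varphi|_{y_5=0}=1-(1-y_1y_2)(1-y_3y_4),\qquad \varphi|_{y_5=1}=(1-\bar y_1\bar y_3)(1-\bar y_2\bar y_4),$$
with $\bar y=1-y$. Put $\beta=\gamma(1-\gamma)$. In the limit, the forward companion has free coordinates $y_2,y_3$ and satisfies $y_1=\beta/y_2$ and $y_4=\beta/y_3$. The backward companion has free coordinates $y_1,y_2$ and satisfies $\bar y_3=\beta/\bar y_1$ and $\bar y_4=\beta/\bar y_2$. The remaining four equations in $\Psi_0=0$ are thus
$$y_1y_2=y_3y_4=\bar y_1\bar y_3=\bar y_2\bar y_4=\beta. \tag{A.3}$$
They hold at $y^*$. Their Jacobian is singular only if $y_1\bar y_2\bar y_3y_4=\bar y_1y_2y_3\bar y_4$, which fails at $y^*$ because $\gamma\ne1/2$.

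The Jacobian of $\Psi_0$ is block triangular, so $\Psi_0$ has a nondegenerate zero at the centre of the ball. Choose the ball small and then fix a small $\varepsilon$. Then $\Psi_\varepsilon$ has Brouwer degree $\pm1$, and throughout the ball $y_1>1-\eta$ at the beginning of part 3.

At a zero of $\Psi_\varepsilon$ the fifth coordinates agree as well, because the values of $\varphi$ agree and $\varphi_5>0$. The two companions then form one nondecreasing curve from $(0,\dots,0)$ to $(1,\dots,1)$. It increases strictly near both ends, so it lies in the open cube.

*Step 4: positive densities.* Choose a compact time interval $I$ which contains all moves in its interior. The zero set of $\Psi_\varepsilon$ is compact. It has an open neighbourhood $N$ such that, for parameters in $\overline N$ and times in $I$, both companions stay in a compact subset of the open cube. By excision, the degree of $\Psi_\varepsilon$ on $N$ is $\pm1$.

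Replace $x$ by an infinitely differentiable curve $\tilde x$ with positive derivatives, such that $\tilde x=x$ outside $I$ and $\int_I|\tilde x'-x'|$ is small. On compact subsets of the open cube, (A.1) is a differential equation with smooth coefficients. By Gronwall's inequality, the companions with the same values at the respective ends of $I$ change uniformly little. Hence the perturbed map has a zero in $N$.

As in Step 3, this zero gives a companion of $\tilde x$ on the whole line. By (A.1) it is infinitely differentiable with positive derivatives. The resulting $F$ and $G$ satisfy (D2), and $F_1(t)<\eta$, $G_1(t)>1-\eta$ at some $t$.

*Step 5: block diagrams.* A diagram which is not series-parallel contains a gate which is not series-parallel. Choose an innermost one, so that its inputs are series-parallel formulas. Example 4.1 or Steps 1–4 give two equivalent vectors of distributions for these inputs.

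Realize each input distribution by giving all children of each node of its formula the same distribution. The label within an input is then independent of the lifetime of that input, and its law is the same in both models. Thus the lifetime of the gate and the label of the variable attaining it have the same joint law in both models. Give all other variables a fixed exponential distribution. The two laws of $(Y,\delta)$ then coincide.

The distribution function of a variable within an input is a fixed increasing homeomorphism of $[0,1]$ applied to that of the input. This map is smooth with positive derivative on $(0,1)$. So (D2) is preserved, and the asserted inequalities follow by starting with a smaller $\eta$. $\Box$

**Proof of Theorem 3.2.** Subsystems of series-parallel systems are series-parallel, so statement 1 implies statement 2. The systems $\mathcal J_s$, $\mathcal N$ and $\mathcal B$ are not identifiable, by Examples 4.2 and 4.3 and Theorem 3.1. Hence statement 2 implies statement 3. The remaining implication is Lemma B.1. $\Box$

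**Proof of Theorem 3.4.** *Sufficiency.* We follow Patilea and Rolin (2006). By time reversal it is enough to treat the first scheme in (1.1). Let $H_L$ be the sum of the $H_j$ over the variables of $L$. Since $T<\infty$, we have $F_L(\infty-)=H(\infty-)$. Therefore
$$F_L(t)=H(\infty-)\exp\Big(-\int_t^\infty\frac{dH_L}{H}\Big)\qquad\text{whenever }H(t)>0 .$$
By (D3), both $H$ and $F_L-H=\varphi_m(F)(1-F_m)$ are positive $F_m$-almost everywhere. Thus $-\log(1-F_m(t))=\int_0^t dH_m/(F_L-H)$ is determined by the observed law.

*Necessity.* Assume that $F_m$ is identified among vectors which satisfy (D3) and $\inf_t\varphi_m(F(t))>0$. For $x\in[0,1]^{m-1}$ put
$$\Phi(x)=(\varphi^0(x),\varphi^1(x))=(\varphi(x,0),\varphi(x,1)).$$
If $\varphi^0$ is constant, then $Y=\max(T,L)$. If $\varphi^1$ is constant, then $Y=\min(T,R)$. We exclude these cases. The values of $\Phi$ at the vertices of the cube are then exactly the three corners $(0,0)$, $(0,1)$, $(1,1)$ of a triangle.

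On the open cube every $\partial_i\Phi$ is nonzero, and $D\Phi$ has rank two somewhere. Otherwise the vectors $\partial_i\Phi$ would have a common direction at every point. As $\partial_i\Phi$ does not depend on $x_i$, this direction would be constant, and the range of $\Phi$ would lie on a line.

*Step 1: a geometric condition.* We claim that for $x,y$ in the open cube and every $i$,
$$\Phi(x)=\Phi(y),\quad \operatorname{rank}D\Phi(y)=2\qquad\Longrightarrow\qquad \partial_i\Phi(x)\parallel\partial_i\Phi(y). \tag{A.4}$$
Suppose that this fails. Consider the model with $F(0)=(x,0)$ and three moves:

* On $[0,1]$, $F_m$ rises to $1/2$.
* On $[1,2]$, $F_i$ rises by $\varepsilon$.
* On $[2,3]$, $F_m$ rises to $1$.

All remaining mass is placed at $\infty$. The observed law is determined by $H(0),\dots,H(3)$. A model of the same form with $(z,p,\varepsilon')$ in place of $(x,1/2,\varepsilon)$ therefore has the same law if
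$$\begin{aligned}
\varphi^0(z)&=\varphi^0(x), & \varphi(z,p)&=\varphi(x,\tfrac12),\\
\varepsilon'\varphi_i(z,p)&=\varepsilon\varphi_i(x,\tfrac12),\qquad & \varphi^1(z)+\varepsilon'\partial_i\varphi^1(z)&=\varphi^1(x)+\varepsilon\,\partial_i\varphi^1(x).
\end{aligned}$$
For $\varepsilon=0$ a solution is $(y,1/2,0)$. There the derivative with respect to $(z,p,\varepsilon')$ is onto: the third equation controls $\varepsilon'$, the first and fourth have rank two in $z$, and the second controls $p$. So for small $\varepsilon>0$ there is a nearby solution, and it has $\varepsilon'>0$.

If $p=1/2$, the first two equations give $\Phi(z)=\Phi(x)$. The last two then give $\varepsilon'\partial_i\Phi(z)=\varepsilon\,\partial_i\Phi(x)$, which is impossible for $z$ near $y$. Hence $p\ne1/2$, and the two models have different $F_m$. In both, $\varphi_m(F(t))$ is bounded away from zero. This contradiction proves (A.4).

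*Step 2: three kinds of direction fields.* Choose $x^*$ in the open cube so that each polynomial $\det(\partial_i\Phi,\partial_j\Phi)$ is either identically zero or nonzero at $x^*$. In the latter case call $i$ and $j$ *transversal*. A transversal pair exists. By (A.4), every $i$ defines a field of directions near $\Phi(x^*)$, and variables with different fields are transversal.

For transversal $i,j$, the restriction of $\Phi$ to the coordinates $\xi=x_i-x_i^*$ and $\zeta=x_j-x_j^*$ is a local diffeomorphism, so it determines both fields. In suitable affine coordinates of the plane it reads
$$(\xi,\zeta)\mapsto\big(\xi(1+\lambda\zeta),\ \zeta(1+\mu\xi)\big).$$

* If $\lambda=\mu=0$, both fields are constant.
* If exactly one of $\lambda,\mu$ vanishes, one field is constant. The other is *radial*, that is, it points to a fixed centre $Q\ne\Phi(x^*)$.
* If $\lambda\mu\ne0$, put $p=\mu\xi$ and $q=-1-\lambda\zeta$. The map is an invertible affine image of $(p+q,pq)$, so both fields consist of tangents to one parabola.

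A field of the last kind is neither constant nor radial, and it determines its parabola.

*Step 3: the parabola is impossible.* Suppose that some pair is of the last kind. Every variable is transversal to a member of this pair, so all fields are tangent to the same parabola. After an affine change of coordinates, $\Phi=(p+q,pq)$ near $x^*$, where $p(x^*)\ne q(x^*)$ and each variable affects only one of $p$ and $q$. Since $p+q$ is multi-affine, $p$ and $q$ are nonconstant multi-affine polynomials in disjoint sets of variables. The representation therefore holds on the whole cube.

At the vertices, the unordered pair $\{p,q\}$ takes only three values. This forces $p$ and $q$ to take the same two values at the vertices. Hence they map the open cube onto the same open interval, and there is an $x$ with $p(x)=q(x^*)$ and $q(x)=p(x^*)$. For a variable $i$ on which $p$ depends, $\partial_i\Phi$ is parallel to $(1,q)$. So $x$ and $y=x^*$ violate (A.4).

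*Step 4: conclusion.* Let $A$ be the set of variables with radial fields and $B$ the set of those with constant fields. By Step 2, $B$ is nonempty and all radial fields coincide.

Near $x^*$ the direction of $\Phi-Q$ does not depend on $x_A$. Thus $\Phi-Q=g\tilde\Phi$ with a scalar function $g$ and $\tilde\Phi(x_B)=\Phi(x_A^*,x_B)-Q$. For $j\in B$, the vectors $\partial_j\Phi$ and $\partial_j\tilde\Phi$ have the direction of the field of $j$, whereas $\tilde\Phi$ does not. Hence $\partial_jg=0$, and we obtain the polynomial identity
$$\Phi(x)=Q+g(x_A)\,\tilde\Phi(x_B).$$
If $A$ is empty, it holds with $g=1$ and $Q=0$.

If $i,j\in B$ have different directions, then $\partial_i\partial_j\tilde\Phi$ is parallel to both and vanishes. So $\tilde\Phi$ is a sum of functions of separate groups of variables, one group for each direction. Two directions would produce four different values of $\Phi$ at the vertices. Hence $B$ has a single direction, and $A$ is nonempty.

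For each vertex $x_A$ with $g(x_A)\ne0$, the vertex values of $\Phi(x_A,\cdot)$ are the two ends of the side of the triangle with this direction. The third corner can only be attained where $g=0$. It therefore equals $Q$, and $g$ has just one nonzero vertex value, which we normalize to $1$.

The case $Q=(0,1)$ is impossible. There would be adjacent vertices $x_A$ and $x_A'$ such that $\Phi(x_A,\cdot)\equiv(0,1)$ while $\Phi(x_A',\cdot)$ attains both $(0,0)$ and $(1,1)$, contrary to monotonicity.

If $Q=(0,0)$, then $\varphi=g(x_A)\wedge(x_m\vee h(x_B))$ at the vertices, for a Boolean function $h$. If $Q=(1,1)$, then $\varphi=(1-g(x_A))\vee(x_m\wedge h(x_B))$. The Boolean functions of $x_A$ and $x_B$ in these formulas are restrictions of $\varphi$ and hence monotone. These are the two schemes (1.1). $\Box$

**Proof of Theorem 3.6.** Passing to subsequences, we may assume that the convergence in (W) holds almost surely, and we argue pathwise. We show by induction from the root that
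$$F_{v,n}\to F_v,\qquad H_{v,n}(dt)=K_{v,n}(t)F_{v,n}(dt),\qquad K_{v,n}\to K_v .$$
Here convergence is uniform on each compact subset of $(0,\infty)$, and the identity holds on each such subset for large $n$. At the root, take $K_{v,n}=1$.

Let $u$ be a child of a minimum $v$, and let $0<a<b<\infty$. On $(a,b]$ the hazard measure of $F_{u,n}$ is
$$\frac{H_{u,n}(dt)}{K_{v,n}(t)\{1-F_{v,n}(t-)\}} .$$
The denominator converges uniformly to a positive continuous function, and $H_{u,n}$ converges uniformly to the continuous function $H_u$. So the integrals of this measure converge uniformly, and its largest atom tends to zero. By (2.3), the part of the product (2.5) over $(a,t]$ converges to $(1-F_u(t))/(1-F_u(a))$, uniformly in $t\le b$.

The part over $(0,a]$ lies between $1-F_{v,n}(a)$ and $1$. Letting first $n\to\infty$ and then $a\to0$ gives $F_{u,n}\to F_u$. The other two assertions follow with $K_{u,n}(t)=K_{v,n}(t)\{1-F_{v,n}(t-)\}/\{1-F_{u,n}(t-)\}$. The children of a maximum are treated by time reversal.

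Since $F_{j,n}$ is monotone with values in $[0,1]$, the convergence is uniform on $[0,\infty)$. The assertion on quantiles follows because $F_j$ is continuous and strictly increasing. $\Box$

## Appendix B: Auxiliary results

The families $\mathcal J_s$ and $\mathcal N$ occur in the excluded minor theory of Seymour (1976), to which the next lemma is closely related. We derive it directly from the theorem of Gurvich (1977) [see also Karchmer et al. (1993)]. This states that a system is series-parallel if and only if every minimal cut set and every minimal path set have exactly one common element.

**Lemma B.1** *A system which is not series-parallel is equal to, or has a subsystem equal to, one of $\mathcal J_s$, $\mathcal N$ and $\mathcal B$.*

**Proof.** Consider the subsystems, including the system itself, which have a minimal cut set $C$ and a minimal path set $P$ with $|C\cap P|\ge2$. Choose one with the fewest variables. Setting the variables in $C\setminus P$ to $0$ and those in $P\setminus C$ to $\infty$ preserves the property. Hence $C=P=:A$. The set $D$ of the other variables is nonempty.

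Any other minimal cut set contains some $d\in D$. It has at most one element in $A$, since otherwise $T_d=0$ would give a smaller example. By time reversal, the same holds for the other minimal path sets.

For $Z\subset D$, let $Y_Z$ be the subsystem obtained by setting the variables in $Z$ to $0$ and those in $D\setminus Z$ to $\infty$. Each of its minimal cut sets and minimal path sets is $A$ or a singleton. So $Y_Z$ is the maximum over $A$, the minimum over $A$, or a single variable.

The maximum occurs for $Z=\emptyset$ and the minimum for $Z=D$. If the minimum occurred for some $Z\ne D$, setting $D\setminus Z$ to $\infty$ would give a smaller example. In the same way, the maximum occurs only for $Z=\emptyset$. For all other $Z$ we therefore have $Y_Z=T_{i(Z)}$, and by monotonicity $i(Z)=i(Z')$ if $Z\subset Z'$. Write $A=\{1,\dots,s\}$. There are three cases.

* If $|D|=1$, the system is $\mathcal J_s$.
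* Suppose that $|D|\ge2$ and $i(Z)\equiv1$. The minimal cut sets are $A$, the sets $\{1,d\}$ with $d\in D$, and the sets $D\cup\{j\}$ with $2\le j\le s$. For $s=2$ this is $\mathcal J_{|D|+1}$. For $s\ge3$, setting $T_2=0$ and $T_3=\dots=T_s=\infty$ gives $\mathcal J_{|D|}$.
* Suppose that $i(Z)$ is not constant. For $|D|\ge3$ the nonempty proper subsets of $D$ are connected under inclusion, so $D=\{d,d'\}$. We may assume that the minimal cut sets are $A$, $\{1,d\}$, $\{2,d'\}$ and the sets $\{d,d',j\}$ with $3\le j\le s$. This is $\mathcal N$ for $s=2$ and $\mathcal B$ for $s=3$. For $s\ge4$, setting $T_3=0$ and $T_4=\dots=T_s=\infty$ gives $\mathcal N$. $\Box$

The second lemma shows that a curve and its companion can start together at the origin and still reach almost arbitrary values on a set $E$ of coordinates, while all other coordinates stay small.

**Lemma B.2** *Let $P_1,\dots,P_r$ be path sets with union $\{1,\dots,m\}$. Assume that every $j$ lies in a minimal cut set which meets each $P_k$ exactly once. Let $e_k\in P_k\setminus(P_1\cup\dots\cup P_{k-1})$ for $k=2,\dots,r$, and put*
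$$E=\{e_2,\dots,e_r\},\qquad w=\sum_{k=1}^r2^{-k}\mathbf 1_{P_k}.$$
*Let $x^*,y^*\in(0,1]^E$, and let $x^\varepsilon\in(0,1)^E$ tend to $x^*$ as $\varepsilon\to0$. Then there is a closed ball $U\subset\mathbb R^E$ with centre $y^*$ such that the following holds for small $\varepsilon$.*

1. *There is a curve $x$ from the origin to the point with coordinates $x^\varepsilon$ on $E$ and $\varepsilon^{w_j}$ off $E$. It consists of the piece $x_j=e^{w_j\tau}$, $\tau\le\log\varepsilon$, followed by finitely many moves.*
2. *For each $v\in U$ this curve has a nondecreasing companion which starts at the origin, is smooth with positive derivatives on the first piece, and depends continuously on $v$.*
3. *As $\varepsilon\to0$, the endpoint of the companion tends to $v$ on $E$ and to $0$ off $E$, uniformly in $v\in U$.*

**Proof.** We write $a(C)=\sum_{j\in C}a_j$. Call a minimal cut set *tight* if it meets each $P_k$ once. Tight sets have weight $w(C)=\omega:=\sum_k2^{-k}$, and all other cut sets have larger weight. For $p=(p_2,\dots,p_r)$ in a compact set put
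$$p_1=-\sum_{k\ge2}p_k,\qquad \alpha=\sum_{k=1}^rp_k\mathbf 1_{P_k}.$$
Then $\alpha(C)=0$ for every tight $C$.

*The first piece.* We look for a companion of the form $y_j=x_j\exp(\alpha_j+\xi_j(\tau))$. Every monomial of $\varphi$ belongs to a cut set, and those of the minimal cut sets have coefficient one. Hence, for some $\kappa>0$ and bounded $\xi$,
$$y_j\varphi_j(y)=e^{\omega\tau}\Big(\sum_{C\ni j,\ C\text{ tight}}e^{\xi(C)}+O(e^{\kappa\tau})\Big),$$
and the same bound holds for the $\xi$-derivative of the remainder. Let $n_j\ge1$ be the number of terms in the sum. Equation (A.1) reads $w_j+\xi_j'=w_j\,x_j\varphi_j(x)/(y_j\varphi_j(y))$, that is,
$$\xi'=-J\xi+\rho(\tau,\xi,p),\qquad J=\operatorname{diag}(w_j/n_j)\sum_{C\text{ tight}}\mathbf 1_C\mathbf 1_C^{\top},$$
with $\rho=O(|\xi|^2+e^{\kappa\tau})$ and $\partial_\xi\rho=O(|\xi|+e^{\kappa\tau})$.

The matrix $J$ is similar to a symmetric positive semidefinite matrix, so $e^{-uJ}$ is bounded for $u\ge0$. For small $\varepsilon$, the map
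$$\xi\mapsto\int_{-\infty}^\tau e^{-(\tau-\sigma)J}\rho(\sigma,\xi(\sigma),p)\,d\sigma$$
is therefore a contraction of the unit ball for the norm $\sup_{\tau\le\log\varepsilon}e^{-\kappa\tau/2}|\xi(\tau)|$, uniformly in $p$. Its fixed point depends continuously on $p$. At the end of the first piece we have
$$y_j=\varepsilon^{w_j}e^{\alpha_j}(1+o(1)). \tag{B.1}$$

*The moves.* We move the coordinates $e_r,e_{r-1},\dots,e_2$, in this order, to their values in $x^\varepsilon$. Consider the move of $e=e_k$. The set $B=\{e_{k+1},\dots,e_r\}$ of coordinates already moved is disjoint from $P_1,\dots,P_k$. Outside $B$, formula (B.1) still holds.

In the sum (2.1) for $\varphi_e$, call $w(D\setminus B)$ the *order* of the term $D$. If $C\ni e$ is tight, then $C\setminus\{e\}$ is a term of order at most $\omega-w_e$. Suppose, on the other hand, that the cut set $D\cup\{e\}$ meets one of $P_1,\dots,P_k$ twice. Then
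$$w(D\setminus B)+w_e\ge\sum_{l\le k}2^{-l}+2^{-k}=1>\omega .$$
Hence a term $D$ of minimal order $\nu$ avoids $P_k$ and meets each $P_l$ with $l<k$ once. This has two consequences.

First, $\sum_{l<k}p_l=-p_k-\sum_{l>k}p_l$ shows that $\alpha(D\setminus B)+p_k$ depends only on $p_{>k}=(p_{k+1},\dots,p_r)$. Second, $D\cup B$ also avoids $P_k$, so it is not a cut set and is again a term of order $\nu$. It follows that
$$\varphi_e(y)=\varepsilon^\nu\{e^{-p_k}g_k(p_{>k},y_B)+o(1)\},\qquad \varphi_e(x)=\varepsilon^\nu\{g_k(0,x_B^*)+o(1)\},$$
uniformly for bounded $p$ and $y_B$. Here $g_k$ is smooth and does not depend on $\varepsilon$. By the second consequence, it is positive for $y_B\in(0,1]^B$.

For $v$ in a small ball $U$ around $y^*$, we can therefore define $p_r,p_{r-1},\dots,p_2$ recursively, as continuous functions of $v$, by
$$v_{e_k}=x^*_{e_k}\,e^{p_k}\,\frac{g_k(0,x_B^*)}{g_k(p_{>k},v_B)} .$$
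By (A.2) and downward induction on $k$, the value of $y_{e_k}$ after its move tends to $v_{e_k}$, uniformly in $v\in U$. The coordinates outside $E$ tend to zero by (B.1). $\Box$
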